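# OPTIMIZATION VERSUS SIMULATION: THE COMPLEXITY OF TRACKING CONTROL FOR −Δy + y³ = u ON A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the regularized tracking problem for $-\Delta y+y^3=u$ on a square, with distributed control and observation and without control or state constraints. The input is a sine polynomial $y_d$ of polynomial degree and norm, a regularization parameter that is at least inverse polynomial, and a tolerance $\varepsilon$. The state and adjoint equations can be solved in time polynomial in the input size and $\log(1/\varepsilon)$. We prove that computing an $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-complete. Hence, unless all problems in CLS are solvable in polynomial time, high-accuracy optimization cannot be reduced to polynomially many simulations and polynomial further work. With a second-order condition the problem is PLS-hard. Approximating the optimal value is NP-hard already for inverse polynomial $\varepsilon$. The proofs realize lattice energies through the data alone and exclude all stationary points far from a reference state.

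**Key words.** Optimal control, semilinear elliptic equations, stationary points, computational complexity, CLS, Lyapunov–Schmidt reduction.

## 1. Introduction.

This paper concerns the problem

$$\min_{y\in H_0^1(\Omega),\,u\in L^2(\Omega)}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad-\Delta y+y^3=u \tag{1.1}$$

on $\Omega=(0,\pi)^2$. On polygonal domains, it is the first test problem of Ziems and Ulbrich [21]. They show that their adaptive multilevel SQP method drives the residual of the optimality system to zero along a subsequence. They also voice an expectation that motivates much of the field: an accurate optimization should cost about as much as a small number of simulations.

We ask whether any algorithm can guarantee this for (1.1). For the instances specified in section 2.1, the answer is as follows (Theorems 2.3 and 6.3).

- A simulation to accuracy $\varepsilon$ takes time polynomial in the input size and $\log(1/\varepsilon)$.
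- Reducing the residual of [21] below a tolerance $\varepsilon$ given in binary is CLS-complete. Adding the second-order necessary condition makes the task PLS-hard.
- Computing the optimal value to within $\varepsilon$ is NP-hard, even if $1/\varepsilon$ is polynomially bounded.

The class CLS of continuous local search problems [6] equals PPAD ∩ PLS [7]. It contains intractable problems under standard cryptographic assumptions; see [8].

These are worst-case statements, and $\alpha$ is part of the input. The CLS- and PLS-hardness results use exponentially small tolerances. For first-order stationarity this is unavoidable, since gradient descent is polynomial in $1/\varepsilon$. There is thus no conflict with algebraic cost bounds for finite elements of fixed order, or with any theorem of [21]. The constants in our construction are very large.

Positive cost results rely on additional structure, such as a linear state equation [13], second-order sufficient conditions [12] or convexity [16]. Global convergence of adaptive trust-region methods is studied further in [3]. For (1.1), Ahmad Ali, Deckelnick and Hinze [1] show that a stationary point with small adjoint state is a global minimizer. Pighin [17] constructs multiple minimizers for boundary control and for control on a subdomain.

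In finite dimensions, computing KKT points over a box is CLS-complete for polynomials of degree five [4] and even two [8]. Further hardness results for stationary points appear in [2, 11, 15]. In these works the input describes the nonlinear function itself. In (1.1) the nonlinearity is fixed, $y_d$ only adds a linear term, and there are no inequalities whose active sets could carry information. We know of no published complexity classification of (1.1).

The proof starts from a compactly supported state at which the Hessian is semidefinite with a one-dimensional kernel. Distant copies of this state interact like the sites of a quartic lattice model. The main difficulty is that an algorithm may return any stationary point, so all unintended ones must be excluded. Reductions to localized modes go back to Floer and Weinstein [9], and realizing finite-dimensional objects in a scalar PDE follows the spirit of Poláčik [18]. The triangular graphs with large kernel in section 6 were used by Colin de Verdière [5].

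Section 2 contains the problem formulation and the upper bounds. Section 3 constructs the desired states and section 4 analyzes their stationary points. Section 5 shows that the construction takes polynomial time. The hardness results follow in section 6.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. The positive constants $c,C$ do not depend on the instance. A homogeneous form and its symmetric multilinear form are denoted by the same letter.

## 2. Optimality conditions and discretization.

### 2.1. Optimality conditions.

Let $X=H^2(\Omega)\cap H_0^1(\Omega)$ with $\|v\|_X=\|\Delta v\|$. Let $X_n$ be the span of $\sin(k_1x_1)\sin(k_2x_2)$, $|k|\le n$, and let $P_n$ be the orthogonal projection onto $X_n$.

An *instance* consists of an integer $M$ in unary, rational numbers $\alpha\in[1/M,1]$ and $\varepsilon\in(0,1)$ in binary, and $y_d\in X_M$ with rational coefficients and $\|y_d\|\le M$. A triple $(y,u,\lambda)\in H_0^1\times L^2\times H_0^1$ is *$\varepsilon$-stationary* if

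$$\|-\Delta y+y^3-u\|_{H^{-1}}+\|-\Delta\lambda+3y^2\lambda+y-y_d\|_{H^{-1}}+\|\alpha u-\lambda\|\le\varepsilon. \tag{2.1}$$

The left side is the residual in [21, Theorem 4.15]. The approximate second-order condition is

$$\|v\|^2+\alpha\|-\Delta v+3y^2v\|^2+6(\lambda y,v^2)\ge-\varepsilon\|v\|_X^2\qquad\forall v\in X. \tag{2.2}$$

Outputs are rational sine polynomials. The hardness proofs use only sine coefficients of $y$, so they apply to any output format from which these can be computed in polynomial time.

Eliminating $u$ turns the objective into $\alpha J$, where

$$J(y)=\tfrac12\|-\Delta y+y^3\|^2+\tfrac1{2\alpha}\|y-y_d\|^2,\qquad y\in X.$$

For $u=-\Delta y+y^3$, the inequality $(-\Delta y,y^3)\ge0$ gives

$$\|\Delta y\|^2+\|y\|_{L^6}^6\le\|u\|^2\le J'(y)y+M^3/4. \tag{2.3}$$

**Lemma 2.1.** *If (2.1) holds, there is $y'\in X$ with $\|y'\|_X\le CM^C$ and*

$$\|y-y'\|_{H^1}+\|J'(y')\|_{X^*}\le CM^C\varepsilon.$$

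*If (2.2) also holds, then $J''(y')[v,v]\ge-CM^C\varepsilon\|v\|_X^2$ for all $v\in X$.*

*Proof.* Let $y'$ be the state of $u'=\lambda/\alpha$. Monotonicity gives $\|y-y'\|_{H^1}\le CM\varepsilon$. With $r$ the adjoint residual in (2.1),

$$J'(y')\psi=\alpha^{-1}\big(\langle r,\psi\rangle+(y'-y,\psi)\big)+3\big((y'^2-y^2)u',\psi\big).$$

Take $\psi=y'$. Hölder's inequality and (2.3) yield $\|u'\|^2\le CM^C(1+\|u'\|^{5/3})$. Hence $\|u'\|\le CM^C$, and the displayed identity bounds $J'(y')$. Finally, $\alpha J''(y')[v,v]$ is the left side of (2.2) with $y'$ in place of $y$. The replacement costs at most $CM^C\varepsilon\|v\|_X^2$. □

### 2.2. Discretized problem.

The state equation, the adjoint equation and $J'(v)=0$ all have the form $v+K(v)=0$, with $K(v)$ equal to

$$(-\Delta)^{-1}(v^3-u),\qquad(-\Delta)^{-1}(3y^2v+y-y_d),\qquad\Delta^{-2}\big(-\Delta(v^3)-3v^2\Delta v+3v^5+\tfrac{v-y_d}\alpha\big).$$

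**Lemma 2.2.** *Let $1/\alpha$ and the degrees and $X$-norms of the data in $K$ be at most $M$. There is $m\le CM^C$ such that, for $n\ge m$ and $v\in X_n$ with $\|v\|_X\le M$,*

$$\|(I-P_n)\Delta K(v)\|_X\le CM^C\big(\|v+P_nK(v)\|_X+e^{-n/m}\big).$$

*Proof.* Let $\|v\|_\tau$ be the $X$-norm after multiplying the $k$th coefficient by $e^{\tau|k|}$. This norm dominates the $\ell^1$ norm of the coefficients with the same exponential weight. Young's inequality therefore shows that, for $0\le\tau\le1/M$, the map $\Delta K$ is bounded by some $L\le CM^C$ and is $L$-Lipschitz on the ball of radius $4M$.

Choose $m\ge M$ with $m^2\ge2L$. For both $\tau=0$ and $\tau=1/m$, the map $z\mapsto-(P_n-P_m)K(P_mv+z)$ is a $\frac12$-contraction of the ball of radius $M$ in $(P_n-P_m)X$. For its fixed point, $\tilde v=P_mv+z$ satisfies

$$\|v-\tilde v\|_X\le2\|v+P_nK(v)\|_X,\qquad\|(I-P_n)\Delta K(\tilde v)\|_X\le Le^{-n/m}.$$

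The Lipschitz bound finishes the proof. □

**Theorem 2.3.** *(a) Given an instance and a rational $u\in X_M$ with $\|u\|\le M$, one can compute in polynomial time $y,\lambda$ for which the first two residuals in (2.1) are at most $\varepsilon$.*

*(b) Finding an $\varepsilon$-stationary triple reduces to a problem in CLS. It can also be done in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* (a) The Galerkin equations in $X_n$ minimize strongly convex polynomials. The ellipsoid method [14] solves them to polynomially many bits in polynomial time. Testing with $v$ and $-\Delta v$ bounds the solutions polynomially in $X$. Apply Lemma 2.2 first to the state and then to the adjoint, with $M$ enlarged polynomially and $n$ a suitable multiple of $m\log(2M/\varepsilon)$.

(b) On $X_n$, the function $J/\pi^2$ is an explicit rational polynomial of degree six. Finding an approximate KKT point of it over a box is in CLS [6, 7]. Projected gradient descent finds one in time polynomial in the inverse tolerance.

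Take the coefficient box $[-CM^2,CM^2]^{\dim X_n}$. It contains $0$, so a sufficiently accurate KKT point $y$ has $J'(y)y\le\frac12$. By (2.3), $y$ is interior. Lemma 2.2 then gives $\|J'(y)\|\le\varepsilon/C$ for polynomial $n$. Output $y$, $u=-\Delta y+y^3$ and $\lambda=\alpha u$. □

## 3. A lattice construction for the desired state.

### 3.1. Main components.

#### 3.1.1. Expansion of the energy.

For $\kappa>0$, on $\mathbb R^2$ or on a square with zero boundary values, let

$$E(y)=\tfrac12\|-\Delta y+y^3\|^2+\tfrac\kappa2\|y\|^2=\tfrac12\|\Delta y\|^2+\tfrac\kappa2\|y\|^2+\int\big(3y^2|\nabla y|^2+\tfrac12y^6\big).$$

At a smooth compactly supported $\bar y$,

$$E(\bar y+w)=E(\bar y)+E'(\bar y)w+\tfrac12Q(w)+\tfrac13T(w)+\tfrac14U(w)+\int\big(3\bar yw^5+\tfrac12w^6\big), \tag{3.1}$$

where $Q(w)=\|\Delta w\|^2+\kappa\|w\|^2+W(w)$ and

$$\begin{aligned}
W(w)&=\int6\big(\bar y^2|\nabla w|^2+|\nabla\bar y|^2w^2+4\bar yw\nabla\bar y\cdot\nabla w\big)+15\bar y^4w^2,\\
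T(w)&=\int18\,w\nabla w\cdot\nabla(\bar yw)+30\bar y^3w^3,\qquad U(w)=\int12w^2|\nabla w|^2+30\bar y^2w^4.
\end{aligned}$$

Since $30\bar y^2+15\bar yw+3w^2\ge w^2$, we have for every $w$

$$\big(E'(\bar y+w)-E'(\bar y)\big)w\ge Q(w)+T(w)+\mathcal N(w),\qquad\mathcal N(w)=\int\big(w^2|\nabla w|^2+w^6\big). \tag{3.2}$$

#### 3.1.2. A critical profile.

Let $\varrho(s)=\exp(-1/(1-s^2))$ on $(-1,1)$, extended by zero. For integers $L,\beta$ put

$$Z(s)=\operatorname{sign}(s)\,|s|^{-1/2}\varrho(L^{-1}\log|s|),\qquad Y(x)=Z(x_1)Z(x_2/\beta).$$

The function $Y$ is compactly supported, of Gevrey class 2, and odd in each variable. For $\bar y=tY$ write $W_t=t^2I_2+t^4I_4$ and $T_t=tI_1+t^3I_3$, so that $I_4\ge0$.

By parity, $I_2$ is diagonal on $1,x_1,x_2$. Clearly $I_2(1)>0$, and integration by parts gives $I_2(x_i)=6\int(x_i^2|\nabla Y|^2-Y^2)$. Thus

$$\frac{I_2(x_1)}{6\|Y\|^2}=a_0+a_1\beta^{-2}-1,\qquad\frac{I_2(x_2)}{6\|Y\|^2}=a_0+a_1\beta^2-1,$$

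where $a_1>0$ is independent of $\beta$ and

$$a_0=\frac{\int s^2Z'^2}{\int Z^2}=\frac14+L^{-2}\frac{\int\varrho'^2}{\int\varrho^2}.$$

Fix $L$ with $a_0<1$, and then $\beta$ so large that

$$I_2(x_1)<0<I_2(x_2). \tag{3.3}$$

Let $B$ be an open disc about $0$ containing $\operatorname{supp}Y$. Define

$$\|v\|_B=\|v\|_{H^2(B)},\qquad|v|_B=\|D^2v\|_{L^2(B)},\qquad[v]^2=|v|_B^2+t^2\|v\|_B^2.$$

Put $\vartheta=x_1Y^2/\|x_1Y\|^2$ and $p(v)=(\vartheta,v)$. Then $p(x_1)=1$ and $p(1)=p(x_2)=0$. Until $t$ is fixed, constants are independent of $t$ unless indicated.

**Lemma 3.1.** *There is $c_0\in(0,\frac14)$ such that the following holds for small $t>0$.*

1. *If $v\in H^2(B)$ and $p(v)=0$, then $\frac12|v|_B^2+W_t(v)\ge2c_0[v]^2$.*
2. *For some $\kappa\in(0,Ct^2]$, the form $Q$ is nonnegative on $H^2(\mathbb R^2)$ and its kernel is spanned by a function $\varphi$ with $p(\varphi)=1$.*
3. *The function $\varphi$ is odd in $x_1$ and even in $x_2$, and $\|\varphi-x_1\|_B\le Ct$. Moreover, $\mu:=2tI_2(\varphi)+4t^3I_4(\varphi)<0$.*

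*Proof.* By Poincaré's inequality, a function with $p(v)=0$ is within $C|v|_B$ of $\operatorname{span}\{1,x_2\}$. On this space $I_2$ is positive definite. Hence $I_2(v)\ge c\|v\|_B^2-C|v|_B^2$, which proves 1.

By (3.3), $W_t(x_1)<0$ for small $t$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $j$, the functions $w_j=x_1\chi(j^{-1}\log|x|)$ equal $x_1$ on $B$ and satisfy $\|\Delta w_j\|^2\le C/j$. So the form $\|\Delta w\|^2+W_t(w)$ takes negative values. Since $W_t$ is compact on $H^2(\mathbb R^2)$, the bottom of its spectrum is an eigenvalue $-\kappa<0$.

By 1 and $\|\Delta v\|=\|D^2v\|$, the form $Q$ is coercive on $\{p=0\}$. Its kernel is therefore spanned by a unique $\varphi$ with $p(\varphi)=1$. Uniqueness and reflection invariance give the parities, and these imply $\|\varphi-x_1\|_B\le C|\varphi|_B$. Now $Q(\varphi)=0$ yields

$$|\varphi|_B^2+\kappa\|\varphi\|^2\le Ct^2(1+|\varphi|_B^2).$$

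Thus $|\varphi|_B\le Ct$. Also $\kappa\le Ct^2$, because $p(\varphi)=1$ bounds $\|\varphi\|$ from below. Finally, $\mu=2t(I_2(x_1)+O(t))<0$. □

#### 3.1.3. Control of the nonlinear terms.

The next estimate has no restriction on the size of $w$. It is the reason why distant stationary points cannot occur. Let $\mathcal N_B$ be $\mathcal N$ with the integral taken over $B$.

**Lemma 3.2.** *Let $t$ be small. Write $w\in H^2(B)$ as $w=a\varphi+v$ with $p(v)=0$, and put $\mathcal M=[v]^2+\mathcal N_B(w)$. Then*

$$|T_t(w)|\le c_0\mathcal M,\qquad\mathcal M\ge c(t)\min\{a^2,a^4\}.$$

*Proof.* Put $m=|a|+\|v\|_B$. For affine $w$ we have $I_1(w)=-18\int Yw|\nabla w|^2=0$, since $Y$ is odd in each variable. Polarization and Poincaré's inequality give

$$|I_1(w_1,w_2,w_3)|\le C\sum_i|w_i|_B\prod_{j\ne i}\|w_j\|_B.$$

The symmetry $x\mapsto-x$ shows $I_1(\varphi)=I_3(\varphi)=0$. Expanding $T_t(a\varphi+v)$ and using $|\varphi|_B\le Ct$, we obtain

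$$|T_t(w)|\le Ct\,m^2[v]. \tag{3.4}$$

We distinguish three cases, with small constants $\theta_0$ and $m_0$ chosen in this order.

*Case 1: $\|v\|_B\le\theta_0|a|$.* Then $\|w-ax_1\|_B\le(\theta_0+Ct)|a|$, so $\int_Bw^2|\nabla w|^2\ge cm^4$. By (3.4), $|T_t(w)|\le Ct\mathcal M$.

*Case 2: $\|v\|_B>\theta_0|a|$ and $m\le m_0$.* Then $tm\le C[v]$, so $\mathcal M\ge ct^2m^2$. By (3.4), $|T_t(w)|\le Cm_0[v]^2\le c_0\mathcal M$.

*Case 3: $m>m_0$.* We have

$$m\le C\|w\|_B\le C\big(|v|_B+tm+\|w\|_{L^6(B)}\big).$$

Hence $m\le C(\mathcal M^{1/2}+\mathcal M^{1/6})$ and $\mathcal M\ge c(m_0)m^2$. The Cauchy–Schwarz inequality gives $|T_t(w)|\le Ct(m+1)\mathcal M^{1/2}\le C(m_0)t\mathcal M$.

Both claims follow for small $t$. □

Let $\zeta\in H^2(\mathbb R^2)$ with $p(\zeta)=0$ solve

$$Q(\zeta,\psi)=-T_t(\varphi,\varphi,\psi)\qquad\forall\psi\in H^2(\mathbb R^2). \tag{3.5}$$

It exists by coercivity on $\{p=0\}$, and because both sides vanish for $\psi=\varphi$. Put

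$$c_*=U(\varphi)-2Q(\zeta).$$

For $w=a\varphi+a^2\zeta$, the left side of (3.2) equals $c_*a^4+O(|a|^5)$. By Lemmas 3.1 and 3.2, the right side is at least $c_0\mathcal M\ge c(t)a^4$ for $|a|\le1$. Hence $c_*>0$.

#### 3.1.4. Interaction of two profiles.

Let $\omega=\kappa^{1/4}e^{i\pi/4}$ and $\nu=\operatorname{Re}\omega=\operatorname{Im}\omega$. The decaying fundamental solution of $\Delta^2+\kappa$ is

$$G(x)=-(2\pi\sqrt\kappa)^{-1}\operatorname{Im}K_0(\omega|x|),$$

where $K_0$ is the modified Bessel function. By elliptic regularity, $\sigma=(\Delta^2+\kappa)\varphi$ and $(\Delta^2+\kappa)\zeta$ lie in $C_c^\infty(B)$. So $\varphi$, $\zeta$ and all their derivatives are $O(e^{-\nu|x|})$, with constants depending on $t$. Define

$$g(z)=W_t\big(\varphi,\varphi(\cdot+z)\big)=-\iint\sigma(x)G(z+x-x')\sigma(x')\,dx\,dx'.$$

This function is even in each variable. Since $\sigma$ is odd, the expansion $K_0(s)=(\pi/2s)^{1/2}e^{-s}(1+O(1/|s|))$ gives, for fixed $t$ and uniformly for $|\hat z|=1$,

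$$g(r\hat z)=r^{-1/2}e^{-\nu r}\Big(\operatorname{Im}\big(\Gamma(\hat z)e^{-i\nu r}\big)+O(1/r)\Big). \tag{3.6}$$

Here $\Gamma(\hat z)$ is a nonzero constant times the square of

$$\int\sigma e^{\omega\hat z\cdot x}\,dx=-W_t\big(\varphi,\sinh(\omega\hat z\cdot x)\big)=-\omega t^2\big(\hat z_1I_2(x_1)+O(t)\big).$$

The last equality uses Lemma 3.1, in particular $|\omega|^2\le Ct$. Thus $\Gamma(\hat z)\ne0$ for $|\hat z_1|\ge\frac14$ if $t$ is small. **We now fix a rational $t$ for which all of the above holds**, and write $T=T_t$.

**Lemma 3.3.** *For large $R$ put $h=e^{-\nu R}$. There are rational vectors $z_0=(r_0,0)$ and $z_\pm=(\pm r_0/2,r_1)$, all of length $R+O(1)$, such that $\gamma=g(z_0)$ satisfies*

$$cR^{-1/2}h\le\gamma\le Ch,\qquad|g(z_\pm)-4\gamma|\le h^2.$$

*Proof.* By (3.6), a suitable $r_0\in[R,R+C]$ gives the bounds on $\gamma$. Vary $r_1>0$ so that $|z_+|$ runs through $[R-C',R]$. The direction of $z_+$ is $(\frac12,\frac{\sqrt3}2)+O(1/R)$. If the constant $C'$ is large, (3.6) shows that $g(z_+)$ takes a negative value and a value above $6\gamma$. The intermediate value theorem and $g(z_-)=g(z_+)$ complete the proof. □

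### 3.2. The construction.

Regard $\mathbb Z^2$ as a triangular lattice. The edges $(i,j)\sim(i+1,j)$ have weight $\rho=1$. The edges $(i,j)\sim(i,j+1)$ and $(i+1,j)\sim(i,j+1)$ have weight $\rho=4$. A *lattice energy* on $\Sigma\subset\{0,\dots,N\}^2$ is a polynomial

$$F(b)=\tfrac14\sum_{s\in\Sigma}b_s^4+\sum_{\text{edges }ss'\text{ in }\Sigma}\rho_{ss'}b_sb_{s'}+\sum_{s\in\Sigma}\big(\tfrac12d_sb_s^2-e_sb_s\big) \tag{3.7}$$

with rational $d_s,e_s$. We write its quadratic part as $\frac12b\cdot Ab$ and put $\Lambda=2+N+\max|d_s|+\max|e_s|$.

**Construction 3.4.** Let $F$ and an integer $R\ge C_1\log\Lambda$ be given, where $C_1$ is a large constant.

- **S.1.** Choose $z_0,z_\pm,\gamma$ by Lemma 3.3. For $s=(i,j)$ put $x_s=x_*+iz_0+jz_+$. Choose a rational $x_*$ and an integer $S\le C(N+1)R$ so that all $x_s$ lie in $\Omega_S=(0,\pi S)^2$, at distance at least $2R$ from the boundary.
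- **S.2.** Put $\delta=(\gamma/c_*)^{1/2}$, $t_s=t+\gamma d_s/\mu$ and $\bar y=\sum_st_sY(\cdot-x_s)$.
- **S.3.** Identifying $E'(\bar y)$ with a smooth compactly supported function, put
$$\hat y_d=\kappa^{-1}\Big(E'(\bar y)+\gamma\delta\sum_se_s\vartheta(\cdot-x_s)\Big).$$
- **S.4.** Take $\alpha_*=(\kappa S^4)^{-1}$ and $y_d^*(x)=S\hat y_d(Sx)$ as data on $\Omega$.

For these data, the substitution $y(x)=S\hat y(Sx)$ gives

$$J(y)=S^4\mathcal J(\hat y)+\frac{\|y_d^*\|^2}{2\alpha_*},\qquad\mathcal J(\hat y)=E(\hat y)-\kappa(\hat y_d,\hat y). \tag{3.8}$$

## 4. Analysis of the stationary points.

We work on $\Omega_S$ with $\mathcal X=H^2\cap H_0^1$ and the $H^2$ norm $\|\cdot\|_{\mathcal X}$. In sections 4 and 5, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $C(\Lambda R)^C$. For large $C_1$, any such factor times $h^{1/4}$ is small. In this notation,

$$h\lesssim\gamma\lesssim h,\qquad h^{1/2}\lesssim\delta\lesssim h^{1/2},\qquad t_s-t=O(h).$$

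A superscript $s$ denotes translation to $x_s$. The forms in (3.1) at $\bar y$ are denoted by $Q_\Sigma,T_\Sigma,U_\Sigma$, while $Q,T,U$ refer to the single profile. Let

$$\mathcal V=\{v\in\mathcal X:\ p^s(v)=0\ \ \forall s\in\Sigma\}.$$

### 4.1. Auxiliary estimates.

Cut off $\varphi^s$ and $\zeta^s$ at distance $R$ from $x_s$, and add $O(h)$ multiples of the $\vartheta^{s'}$. This gives $\varphi_s,\zeta_s\in C_c^\infty(\Omega_S)$ with

$$\|\varphi_s-\varphi^s\|_{H^4(\mathbb R^2)}+\|\zeta_s-\zeta^s\|_{H^4(\mathbb R^2)}\lesssim h,$$

and such that $\zeta_s\in\mathcal V$, $p^s(\varphi_s)=1$ and $p^{s'}(\varphi_s)=0$ for $s'\ne s$.

**Lemma 4.1.** *For $\psi\in\mathcal X$ and $v\in\mathcal V$:*

*(a)* $|Q_\Sigma(\varphi_s,\psi)|+|Q_\Sigma(\zeta_s,\psi)+T^s(\varphi^s,\varphi^s,\psi)|\lesssim h\|\psi\|_{\mathcal X}$.

*(b)* $Q_\Sigma(\varphi_s,\varphi_{s'})=\gamma A_{ss'}+O(h^{3/2})$.

*(c)* $Q_\Sigma(v)\ge c\|v\|_{\mathcal X}^2+2c_0\sum_s([v]^s)^2$.

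*Proof.* On $\mathbb R^2$, the equation for $\varphi$ gives

$$Q_\Sigma(\varphi^s,\psi)=(W_{t_s}^s-W_t^s)(\varphi^s,\psi)+\sum_{s'\ne s}W_{t_{s'}}^{s'}(\varphi^s,\psi). \tag{4.1}$$

On every other disc $B^{s'}$, the function $\varphi^s$ and its derivatives are $O(h)$. The right side is therefore the pairing of $\psi$ with a function of $L^2$ norm $O(h)$. This proves the first estimate in (a). The second follows from (3.5) in the same way.

Consequently, replacing $\varphi_s,\varphi_{s'}$ by $\varphi^s,\varphi^{s'}$ in (b) costs $O(h^2)$. Put $\psi=\varphi^{s'}$ in (4.1). For $s'=s$ we get $\mu(t_s-t)+O(h^2)=\gamma d_s+O(h^2)$. For $s'\ne s$ we get $g(x_{s'}-x_s)+O(h^2)$. Lemma 3.3 treats adjacent sites. Nonadjacent sites have distance at least $\sqrt3R-C$ and contribute $O(h^{3/2})$.

On a square, $\|\Delta v\|=\|D^2v\|$ for $v\in\mathcal X$. Lemma 3.1 on each of the disjoint discs gives

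$$Q_\Sigma(v)\ge\tfrac12\|\Delta v\|^2+\kappa\|v\|^2+2c_0\sum_s([v]^s)^2-O(h)\|v\|_{\mathcal X}^2,$$

which implies (c). □

### 4.2. Exclusion of distant stationary points.

**Lemma 4.2.** *Every $y\in\mathcal X$ with $\|\mathcal J'(y)\|_{\mathcal X^*}\le h^2$ satisfies $\|y-\bar y\|_{\mathcal X}\lesssim h^{1/2}$.*

*Proof.* Write $w=y-\bar y=\sum_sa_s\varphi_s+v$, with $a_s=p^s(w)$ and $v\in\mathcal V$. Put $m=\|w\|_{\mathcal X}$. On $B^s$ we have $w=a_s\varphi^s+v_s$, where $p^s(v_s)=0$ and $\|v_s-v\|_{H^2(B^s)}\lesssim hm$. Lemma 4.1(a),(c) gives

$$Q_\Sigma(w)\ge c\|v\|_{\mathcal X}^2+2c_0\sum_s([v_s]^s)^2-O(h)m^2.$$

By the Cauchy–Schwarz inequality, replacing every $t_s$ by $t$ in $T_\Sigma(w)$ costs $O(h)(m^2+\mathcal N(w))$. Apply Lemma 3.2 on each disc and insert the result into (3.2). We obtain

$$c\|v\|_{\mathcal X}^2+c\sum_s\min\{a_s^2,a_s^4\}\le\mathcal J'(y)w+\gamma\delta\,e\cdot a+O(h)m^2.$$

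Hence $\min\{m^2,m^4\}\lesssim h^{3/2}m+hm^2$. This is impossible for $m\ge1$, and for $m<1$ it gives $m\lesssim h^{1/2}$. □

### 4.3. Realization result.

**Theorem 4.3.** *(a) Let $\|\mathcal J'(y)\|_{\mathcal X^*}\le h^2$ and $b_s=p^s(y-\bar y)/\delta$. Then $|b|\lesssim1$ and $|\nabla F(b)|\lesssim h^{1/2}$. If also $\mathcal J''(y)[\psi,\psi]\ge-h^2\|\psi\|_{\mathcal X}^2$ for all $\psi$, then $\nabla^2F(b)\ge-O(h^{1/2})I$.*

*(b)* $\min\mathcal J=\mathcal J(\bar y)+\gamma\delta^2\big(\min F+O(h^{1/2})\big)$.

*Proof.* Decompose $w$ as above, so that $a=\delta b$. By Lemma 4.2, $|a|+\|v\|_{\mathcal X}\lesssim h^{1/2}$. For $\|\psi\|_{\mathcal X}\lesssim1$, (3.1) gives

$$Q_\Sigma(w,\psi)+T_\Sigma(w,w,\psi)+U_\Sigma(w,w,w,\psi)-\gamma\delta\sum_se_sp^s(\psi)=O(h^2). \tag{4.2}$$

For $\psi\in\mathcal V$, Lemma 4.1(a) turns this into

$$Q_\Sigma(v,\psi)=-T_\Sigma(w,w,\psi)+O(h^{3/2}).$$

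Coercivity gives $\|v\|_{\mathcal X}\lesssim h$. Thus $w=a_s\varphi^s+O(h)$ on $B^s$, and the right side equals $-\sum_sa_s^2T^s(\varphi^s,\varphi^s,\psi)+O(h^{3/2})$. Using Lemma 4.1(a),(c) again,

$$w=\sum_s(a_s\varphi_s+a_s^2\zeta_s)+O(h^{3/2}),\quad\text{with remainder in }\mathcal V. \tag{4.3}$$

We now use $T(\varphi)=0$ and $T(\varphi,\varphi,\zeta)=-Q(\zeta)$. By exponential decay, the forms $T_\Sigma$ and $U_\Sigma$ are $O(h)$ on modes $\varphi_s,\zeta_s$ that do not all belong to one site. The same holds for $Q_\Sigma(\zeta_s,\zeta_{s'})$ with $s\ne s'$. On modes of one site, the forms agree with $Q,T,U$ up to $O(h)$.

Take $\psi=\varphi_s$ in (4.2). Up to $O(h^2)$, its first three terms are $\gamma(Aa)_s$, $-2a_s^3Q(\zeta)$ and $a_s^3U(\varphi)$. Hence

$$\gamma(Aa)_s+c_*a_s^3-\gamma\delta e_s=O(h^2).$$

Since $c_*\delta^2=\gamma$, division by $\gamma\delta$ gives $\partial_sF(b)=O(h^{1/2})$.

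For a unit vector $\xi$, take $\psi=\sum_s\xi_s(\varphi_s+2a_s\zeta_s)$. Up to $O(h^{3/2})$,

$$\begin{aligned}
\mathcal J''(y)[\psi,\psi]&=Q_\Sigma(\psi)+2T_\Sigma(w,\psi,\psi)+3U_\Sigma(w,w,\psi,\psi)\\
&=\gamma\,\xi\cdot A\xi+\sum_s\xi_s^2a_s^2\big(4Q(\zeta)-10Q(\zeta)+3U(\varphi)\big)=\gamma\,\xi\cdot\nabla^2F(b)\xi.
\end{aligned}$$

This proves (a).

For any $w$ of the form (4.3) with $|b|\lesssim1$, (3.1) yields

$$\begin{aligned}
\mathcal J(\bar y+w)-\mathcal J(\bar y)&=\tfrac\gamma2a\cdot Aa+\sum_sa_s^4\big(\tfrac12Q(\zeta)-Q(\zeta)+\tfrac14U(\varphi)\big)-\gamma\delta\,e\cdot a+O(h^{5/2})\\
&=\gamma\delta^2\big(F(b)+O(h^{1/2})\big).
\end{aligned}$$

A minimizer of $\mathcal J$ exists by the direct method. It is stationary and so has the form (4.3), which gives the lower bound in (b). For the upper bound, insert a minimizer of $F$; it satisfies $|b|\lesssim1$. □

## 5. Implementation.

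### 5.1. Computation of the constants.

**Lemma 5.1.** *The numbers $\kappa,\mu,c_*$, and $g(z)$ for rational $|z|\le m$, can be computed to accuracy $2^{-m}$ in time polynomial in $m$ and the encoding length of $z$.*

*Proof.* The form $W_t$ defines a second-order differential operator with compactly supported Gevrey-2 coefficients. Their Fourier transforms are bounded by $C\exp(-2c|\xi|^{1/2})$.

For $H\ge1$ let $\varpi(\xi)=\min\{\exp(c|\xi|^{1/2}),H\}$. Then $\varpi(\xi)\le\varpi(\xi')\exp(c|\xi-\xi'|^{1/2})$. The equation for $\varphi$ and Young's inequality give

$$\|\varpi(|\xi|^4+\kappa)\hat\varphi\|\le C\|\varpi(1+|\xi|^2)\hat\varphi\|.$$

Absorbing the high frequencies bounds the left side independently of $H$. So $\exp(c|\xi|^{1/2})(1+|\xi|^4)\hat\varphi\in L^2$. The same argument applies to (3.5) and $\zeta$.

Now use a single site with $d_s=e_s=0$, with $R$ a large multiple of $m$, and with Gevrey cutoffs. The sine coefficients of $\varphi_s,\zeta_s$ on $\Omega_S$ are samples of their Fourier transforms. These functions are therefore within $O(h)$ in $\mathcal X$ of sine polynomials of polynomial degree.

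Lemma 4.1(a),(c) gives $Q_\Sigma(w)\ge-O(h)\|w\|_{\mathcal X}^2$. Together with Gårding's inequality, this implies $Q_\Sigma(w)\ge-O(h)\|w\|^2$. Hence the lowest Ritz value of $\|\Delta w\|^2+W_t^s(w)$ on these sine polynomials is $-\kappa+O(h)$.

Given $\kappa$, solve the Galerkin equations for $\varphi$ and $\zeta$ under the constraints $p^s=1$ and $p^s=0$, respectively. Lemma 4.1 and Céa's lemma give errors $O(h)$. The numbers $\mu,c_*,g(z)$ are explicit integrals of these functions.

Every integrand that occurs is a trigonometric polynomial, possibly multiplied by an explicit compactly supported Gevrey function. The trapezoidal rule with polynomially many nodes computes such products to accuracy $h$. The linear algebra, including the Ritz value, takes polynomial time. □

The vectors in Lemma 3.3 can now be found by a search with constant step size, followed by $O(R)$ bisection steps.

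### 5.2. Computation of the instance.

Call $z$ an *$\eta$-point of order one* of a function if the gradient at $z$ has norm at most $\eta$. It is *of order two* if, in addition, the Hessian is at least $-\eta I$.

**Theorem 5.2.** *Given a lattice energy $F$, with $N$ in unary, and a rational $\eta\in(0,1)$, one can compute in polynomial time an instance of (1.1) with $1/\varepsilon\le C(\Lambda/\eta)^C$ and the following properties.*

1. *Every $\varepsilon$-stationary triple yields in polynomial time an $\eta$-point of $F$ of order one. If (2.2) holds, this point is of order two.*
2. *The optimal value of (1.1), known to within $\varepsilon$, yields $\min F$ to within $\eta$ in polynomial time.*

*Proof.* Run Construction 3.4 with $R$ a large multiple of $\log(\Lambda/\eta)$. The function $\hat y_d$ is a combination, with bounded computable coefficients, of translates of finitely many fixed compactly supported Gevrey functions. Hence $\|y_d^*\|\le C(N+1)$, and its sine coefficients decay like $\exp(-c(|k|/S)^{1/2})$ up to a polynomial factor.

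By Lemma 5.1, we can compute a rational $\alpha$ and a rational sine polynomial $y_d$ of polynomial degree with

$$|\alpha^{-1}-\alpha_*^{-1}|+\|y_d-y_d^*\|\le h^3.$$

This is an instance with $M\le C((N+1)R)^C$. Choose $\varepsilon\in[h^3/2,h^3]$.

Let $y'$ be given by Lemma 2.1. On the ball $\|y'\|_X\le CM^C$, the perturbation of the data changes $J$ and its first two derivatives by $O(h^3)$. By (3.8), the rescaled $y'$ satisfies the relevant hypotheses of Theorem 4.3(a). Its coordinates $b_s$ are obtained to within $O(h^{5/2})$ from polynomially many sine coefficients of $y$. This proves 1.

By (2.3), the minimizers lie in the same ball. So 2 follows from (3.8), Theorem 4.3(b) and $\gamma\delta^2\gtrsim h^2$. The value $\mathcal J(\bar y)$ is computed by quadrature. □

## 6. Complexity results.

### 6.1. Universality of lattice energies.

Let $\mathcal P$ be the class of rational polynomials

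$$P(z)=\tfrac14\sum_jz_j^4+(\text{terms of degree at most three}).$$

Below, "poly" denotes a polynomial in the encoding length of the data, including the tolerance.

**Lemma 6.1.** *For each order, finding $\eta$-points of polynomials in $\mathcal P$ reduces in polynomial time to finding $\eta'$-points of lattice energies.*

*Proof.* We use three operations. After each, an $\eta'$-point of the new function yields an $\eta$-point of the old one, of the same order, for some $\eta'\ge2^{-\rm poly}$.

(i) *Change variables by a rational affine bijection, or multiply by a positive rational.*

(ii) *If the quartic part is at least $2^{-\rm poly}|z|^4$, add a polynomial of degree at most four with coefficients below a suitable $2^{-\rm poly}$.* Testing the gradient with $z$ confines all $1$-points to a ball of radius $2^{\rm poly}$, independent of the perturbation. On this ball the derivatives of the perturbation are small.

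(iii) *Let $\Psi=\frac14\sum b_s^4+q(b)$, with $q$ quadratic, be defined on a rational subspace. Replace its restriction to a nonempty affine subspace $\mathcal A=\{Db=f\}$ by $\Psi+K|Db-f|^2$, for a large $K\le2^{\rm poly}$.* Fix $b^0\in\mathcal A$ of polynomial encoding length. At a $1$-point, testing the gradient with $b-b^0$ bounds $|b|$ and $K|Db-f|^2$ by $2^{\rm poly}$, independently of $K$. So $b$ is close to its projection onto $\mathcal A$. The penalty has no first or second derivatives in directions parallel to $\mathcal A$.

*Step 1.* By polarization, the cubic part of $P$ is a sum $\sum_lc_l\lambda_l^3$ with polynomially many rational linear forms $\lambda_l$. For small rational $\varsigma$,

$$\tfrac14(\varsigma\lambda_l+c_l\varsigma^{-3})^4=\tfrac14\varsigma^4\lambda_l^4+c_l\lambda_l^3+\text{terms of degree at most two}.$$

By (ii), we may replace $P$ by $\Phi=\frac14\sum_{l=1}^m\ell_l(z)^4+q(z)$. Here $q$ is quadratic, and the $\ell_l$ are affine functions that include all coordinates.

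*Step 2.* Let $N=(m+1)L$, with $L$ to be chosen, and let $\Sigma=\{(i,j):i\ge1,\ j\ge0,\ i+j\le N\}$. Put

$$\Pi(b)=\tfrac12\sum_{i\ge1,\ j\ge0,\ i+j<N}\big(b_{i,j}+b_{i+1,j}+4b_{i,j+1}\big)^2.$$

Each edge of $\Sigma$ lies in exactly one of these triangles. So $\Pi$ is the edge term of (3.7) plus a diagonal form. Its kernel $\mathcal K$ is parametrized by the row $x_i=b_{i,0}$:

$$b_{i,j}=(-4)^{-j}\sum_{l=0}^j\binom jlx_{i+l}. \tag{6.1}$$

The square $b_{i,j}^2$ contains the monomial $x_ix_{i+j}$. Its other monomials $x_{i'}x_{i''}$ have $[i',i'']\subsetneq[i,i+j]$. By triangularity, *the squares $b_s^2$ form a basis of the quadratic forms on $\mathcal K$.*

*Step 3.* Put $x_{lL}=\ell_l(z)$ for $l=1,\dots,m$, and set all other $x_i$ to zero. This parametrizes an affine subspace $\mathcal A\subset\mathcal K$ by $z$, and $z$ is a linear function of $b$.

For $j<L$, each sum in (6.1) contains at most one nonzero entry. These rows therefore contribute $c_L\sum_l\ell_l^4$ to $\sum_sb_s^4$, where

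$$c_L=\sum_{j<L}256^{-j}\sum_l\binom jl^4\in[1,2].$$

The remaining rows contribute a polynomial in $z$ with coefficients at most $CN^216^{-L}H^4$, where $H$ bounds the coefficients of the $\ell_l$. By (i) and (ii), with $L$ polynomially large, we may replace $\Phi$ by $\frac14\sum b_s^4+c_Lq(z(b))$ on $\mathcal A$.

*Step 4.* Use (iii) to pass from $\mathcal A$ to $\mathcal K$. By Step 2, the terms of degree at most two can be written on $\mathcal K$ as $\sum_s(\frac12d_sb_s^2-e_sb_s)$ plus a constant. Use (iii) again to pass to $\mathbb R^\Sigma$, with penalty $\varsigma^{-2}\Pi$ for a new small rational $\varsigma$. Substituting $b/\varsigma$ for $b$ and multiplying by $\varsigma^4$ gives a lattice energy. □

### 6.2. Removal of box constraints.

We use two known results.

- Given a rational quadratic polynomial $q$ and $\varepsilon_0>0$ in binary, it is CLS-hard to find $x\in[-1,1]^n$ such that $\partial_iq(x)\le\varepsilon_0$ whenever $x_i>-1$, and $\partial_iq(x)\ge-\varepsilon_0$ whenever $x_i<1$ [8]. We call such an $x$ an $\varepsilon_0$-KKT point.
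- Given symmetric integer weights $w_{ij}$, it is PLS-hard to find a locally maximal cut, that is, $x\in\{\pm1\}^n$ with $x_i\sum_{j\ne i}w_{ij}x_j\le0$ for all $i$ [19].

**Lemma 6.2.** *Finding an $\eta$-point of a polynomial in $\mathcal P$, with $\eta$ in binary, is CLS-hard for order one and PLS-hard for order two.*

*Proof.* Scale $q$ so that its coefficients have modulus at most one. Let $k$ be a large multiple of $n+\lceil\log(1/\varepsilon_0)\rceil$, and put $\theta=2^{-k/2}$ and $\eta=2^{-k^2}$. We build steep walls by repeated squaring. Introduce variables $z_{i,0},\dots,z_{i,k}$, set $z_{i,k+1}=0$, and define

$$s_{i,j}=z_{i,j-1}^2-z_{i,j},\qquad P=\theta^2q(z_{1,0},\dots,z_{n,0})+\tfrac14\sum_{i=1}^n\sum_{j=1}^{k+1}s_{i,j}^2.$$

Then $P\in\mathcal P$. Testing the gradient with $z$ shows that every $\eta$-point satisfies $|z|\le k^C$.

Fix $i$ and omit it from the notation. Let $o$ denote quantities of modulus at most $k^{Ck}\eta$. At an $\eta$-point,

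$$|s_j-2z_js_{j+1}|\le2\eta\quad(1\le j\le k),\qquad|\theta^2\partial_iq+z_0s_1|\le\eta. \tag{6.2}$$

We have $s_{k+1}\ge0$, and $s_j\ge0$ whenever $z_j\le0$. Downward induction in (6.2) gives $s_j\ge-|o|$ for all $j$. If $z_j<0$, then $|z_j|\le s_j\le|o|$ by (6.2). So in every case $|z_j|\le z_{j-1}^2+|o|$. There are three possibilities.

*Case 1: $|z_0|\le1-\theta$.* Then $|z_j|\le(1-\theta)^{2^j}+|o|$, so $z_k=o$. By (6.2), all $s_j$ are $o$, and $\partial_iq=o$.

*Case 2: $|z_0|>1+\theta$.* Then (6.2) gives $|s_1|\le\theta/2$. Inductively, $z_j\ge1+\theta$ and $|s_{j+1}|\le\theta/2$. This leads to $z_{k+1}\ge1+\theta$, a contradiction.

*Case 3: $1-\theta<|z_0|\le1+\theta$.* Then $\operatorname{sign}(z_0)\partial_iq\le|o|$.

Put $x_i=z_0$ in Case 1 and $x_i=\operatorname{sign}z_0$ in Case 3. The rounding changes each partial derivative of $q$ by at most $Cn\theta$. Hence $x$ is an $\varepsilon_0$-KKT point.

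For order two, take

$$H=1+\sum|w_{ij}|,\qquad Hq=\sum_{i<j}w_{ij}x_ix_j-\tfrac14\sum_ix_i^2,\qquad\varepsilon_0=\frac1{4H}.$$

Suppose Case 1 occurs for some $i$. Consider the direction $v_0=1$, $v_j=2z_{j-1}v_{j-1}$ in the $i$th block. It has $|v_j|\le2^k$. Along it, the first derivatives of $s_1,\dots,s_k$ vanish and that of $s_{k+1}$ is $o$. Therefore

$$v\cdot\nabla^2P\,v=-\frac{\theta^2}{2H}+o<-\eta|v|^2,$$

which is impossible at a point of order two. So $x\in\{\pm1\}^n$. The KKT inequalities give $x_i\sum_{j\ne i}w_{ij}x_j\le\frac34$, and integrality finishes the proof. □

### 6.3. Main result.

**Theorem 6.3.** *For problem (1.1) on $(0,\pi)^2$ and the instances of section 2.1:*

*(a) Finding an $\varepsilon$-stationary triple is CLS-complete.*

*(b) Finding an $\varepsilon$-stationary triple that satisfies (2.2) is PLS-hard.*

*(c) Computing the optimal value to within $\varepsilon$ is NP-hard, even on instances with $\varepsilon\ge1/M$.*

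*Proof.* Lemmas 6.2 and 6.1 and Theorem 5.2 give the hardness in (a) and (b). Membership in (a) is Theorem 2.3(b).

For (c), we start from the independent set problem for planar graphs of maximum degree three, which is NP-hard [10]. Such a graph has a grid drawing of polynomial size, computable in polynomial time [20]. The square grid is a minor of the hexagonal lattice and the degrees are at most three. So we obtain a subdivision of the graph inside the hexagonal sublattice of our triangular lattice. After dilation by the factor $10$, this subdivision is an induced subgraph.

In the middle of a straight segment, a piece $(0,0),(1,0),(2,0)$ may be replaced by $(0,0),(0,1),(1,1),(2,0)$, up to a lattice symmetry. The subgraph stays induced. Hence we can arrange that every original edge receives an even number of new vertices. Each such pair raises the independence number by one. It is therefore NP-hard to compute the independence number $\iota$ of an induced subgraph $\Sigma\subset\{0,\dots,N\}^2$, with $N$ in unary.

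For an integer $H=C|\Sigma|$ put

$$F(b)=\tfrac14\sum_s(b_s^2-H^2)^2+\sum_{\text{edges}}\rho_{ss'}(b_s+H)(b_{s'}+H)-H\sum_s(b_s+H).$$

Up to a known constant, this is a lattice energy with polynomially bounded $\Lambda$. At $b_s=H(2n_s-1)$ with $n_s\in\{0,1\}$, it equals

$$4H^2\sum_{\text{edges}}\rho_{ss'}n_sn_{s'}-2H^2\sum_sn_s,$$

whose minimum is $-2H^2\iota$.

At a minimizer of $F$, stationarity gives $|b_s(b_s^2-H^2)|\le C(H+|b|_\infty)$. So every $b_s$ is within $C/H$ of $0$ or $\pm H$. The condition $\partial_s^2F=3b_s^2-H^2\ge0$ excludes $0$. Rounding to $\pm H$ changes $F$ by at most $C|\Sigma|$. Hence $|\min F+2H^2\iota|<H^2/2$ when the constant in $H$ is large, and $\min F$ to within $\frac12$ determines $\iota$.

Apply Theorem 5.2 with $\eta=\frac12$. The resulting $1/\varepsilon$ is polynomially bounded, so we may increase $M$ to exceed it. □

**Corollary 6.4.** *Unless every problem in CLS is solvable in polynomial time, no algorithm computes $\varepsilon$-stationary triples for all instances using polynomially many simulations, at controls of polynomial degree and norm, and polynomial further work. Here "polynomial" refers to the input size, including $\log(1/\varepsilon)$.*

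*Proof.* By Theorem 2.3(a), such an algorithm would run in polynomial time. Apply Theorem 6.3(a). □
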